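\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\F{{\rm F}}
\def\cG{\mathcal{G}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cF{\mathcal{F}}
\def\gen{\epsilon_{\rm gen}}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Muon Generalizes at Rate $O(1/N)$ without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
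\maketitle

\begin{abstract}
The Muon optimizer updates a matrix parameter with the polar factor of its momentum. This factor is discontinuous, and existing stability analyses of the exact update over many epochs need a spectral condition at every step of training. Under a singular value gap $\kappa$, Huang, Luo and Chen stated a generalization error of $O\big(\frac{1}{N\kappa^T}\big)$ for $N$ examples and $T$ steps, and proposed the MiMuon optimizer to reach $O\big(\frac1N\big)$ at step size $1/T$. We prove that Muon itself has generalization error $O\big(\frac1N\big)$ at this step size, on smooth nonconvex losses and for any number of epochs. In place of a gap, we assume that momentum computed from fresh examples is nondegenerate on average. This holds whenever the gradient has a bounded density, and also in regression models with rank-one gradients. The proof controls the reuse of examples through a hierarchy of leave-$q$-out stability inequalities. We then show that the rate is optimal and that our small-ball condition on the least singular value is sharp. Without it, both Muon and MiMuon can have error $\Omega\big(\frac{1}{\sqrt N}\big)$ on a smooth $2\times2$ problem. The $O\big(\frac1N\big)$ bound for MiMuon is therefore false as originally stated, and we prove a corrected version.
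\end{abstract}

\section{Introduction}
Most weights of a neural network are arranged in matrices. The Muon optimizer~\cite{jordan} uses this structure by replacing the momentum matrix with its polar factor. It has been used to train large language models~\cite{liu}, and its optimization error on smooth nonconvex problems has been analyzed in several works~\cite{lihong,shen}. Much less is known about its generalization error.

The usual tool for this question is algorithmic stability~\cite{bousquet,shalev}. For SGD on smooth losses, \cite{hardt} compared runs on two neighboring datasets, using the fact that each update is a Lipschitz map. Later works treated on-average stability~\cite{leiying}, nonsmooth convex losses~\cite{bassily}, momentum~\cite{leiwang} and preconditioning~\cite{vary}. For an arbitrary update one can still argue that the replaced example is unlikely to be sampled~\cite{hardt,lei}, and \cite{chen} applied this to normalized momentum methods. That argument gives a generalization error of order $T/N$, which says nothing after one epoch.

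The works closest to ours are \cite{huang} and \cite{chang}. Huang, Luo and Chen~\cite{huang} stated the bound $O\big(\frac{1}{N\kappa^T}\big)$ for Muon, where $\kappa$ is the smallest gap between singular values of the momentum during training. They introduced MiMuon, which takes a momentum SGD step when the gap is small, and stated the bound $O\big(\frac1N\big)$ for it at step size $1/T$. Subsequently, Chang et al.~\cite{chang} proved stability and high-probability bounds, in a federated setting, for orthogonalizers that are Lipschitz along all coupled runs. For the exact polar factor, they require every momentum matrix on every neighboring dataset to stay away from rank deficiency. Alternatively, they add Gaussian noise and restrict to the event that no step is nearly rank deficient. They also showed that the exact scalar sign update need not be uniformly stable.

These spectral conditions concern the worst step of a run, so they become harder to meet as the run gets longer. A noisy square momentum matrix comes arbitrarily close to being singular, and its polar factor jumps when its determinant changes sign. We show that such steps do no harm, provided that they are not too frequent under the data distribution.

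\begin{table}[t]
\centering
\caption{\textbf{Generalization error} for smooth Lipschitz nonconvex losses at step size $\eta=1/T$. The entry for \cite{chang} is the order of their stability term. Our upper bounds are uniform in $T$.}
\label{tab:1}
\smallskip
\small
\begin{tabular}{l|l|l|l}
\hline
\textbf{Algorithm} & \textbf{Reference} & \textbf{Additional condition} & \textbf{Error}\\ \hline
Muon & argument of \cite{hardt,lei} & none & $O(T/N)$\\
Muon & stated in \cite{huang} & gap $\kappa$ at every step & $O(1/(N\kappa^T))$\\
Muon & \cite{chang} & uniformly full rank on all runs & $O(1/N)$\\
MiMuon & stated in \cite{huang} & none & $O(1/N)$\\ \hline
Muon & Theorem~\ref{th:muon} & nondegenerate on average & $O(1/N)$\\
MiMuon & Theorem~\ref{th:mimuon} & bounded gradient density & $O(1/N)$\\
Perturbed Muon & Theorem~\ref{th:pert} & none; mean smoothness suffices & $O(1/N)$\\
Muon, MiMuon & Corollary~\ref{cor:low} & none (worst case, $T\ge N$) & $\Omega(1/\sqrt N)$\\ \hline
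\end{tabular}
\end{table}

\subsection*{Contributions}
Table~\ref{tab:1} compares our results with earlier ones.
\begin{itemize}
\item[1)] We prove that unmodified Muon has generalization error $O\big(\frac1N\big)$ whenever $\eta T=O(1)$, however large $T$ is (Theorem~\ref{th:muon}). Our spectral assumption is strictly weaker than a uniform lower bound on the least singular value. It allows singular values to come arbitrarily close to each other and to zero.
\item[2)] We give a stability argument for multi-pass methods whose updates are Lipschitz only on average over a fresh example. It also yields $O\big(\frac1N\big)$ for MiMuon with any threshold when the gradient has a bounded density (Theorem~\ref{th:mimuon}). For Gaussian-perturbed Muon it yields $O\big(\frac1N\big)$ with no spectral assumption, even on some nonsmooth losses (Theorem~\ref{th:pert}).
\item[3)] We prove lower bounds (Theorem~\ref{th:low}). The rate $1/N$ and the exponential form of our constant are necessary, and our linear small-ball bound cannot be replaced by any concave bound of larger order. The same example disproves Theorem~2 of \cite{huang} as stated.
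\end{itemize}
Continuity in the mean is a known hypothesis in the convergence theory of stochastic approximation with discontinuous updates~\cite{fort,chau}. The difficulty here is that the hypothesis concerns the population, whereas the algorithm keeps returning to examples on which its iterate already depends. We bound the effect of changing $q$ examples by the effect, at an earlier time, of changing a few more. The resulting system resembles the hierarchies used to prove propagation of chaos~\cite{lacker}.

\section*{Notations}
We write $[N]=\{1,\dots,N\}$, $r=\min(m,n)$ and $d=\max(m,n)$. The singular values of $M\in\R^{m\times n}$ are $\sigma_1(M)\ge\dots\ge\sigma_r(M)$, and $\sigma_0(M)=\infty$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_\F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Diameters are taken in the Frobenius norm. If $M=U\Sigma V^\top$ is a compact SVD, then $\polar(M)=UV^\top$. The letter $Z$ denotes an $m\times n$ matrix of independent standard Gaussian entries.

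\section{Preliminaries}
\subsection{Problem Setup}
Let $f(W;\xi)\ge0$ be a possibly nonconvex loss of the parameter $W\in\R^{m\times n}$, and let $S=(\xi_1,\dots,\xi_N)$ be drawn i.i.d.\ from a distribution $\mathcal D$. The population and empirical risks are
\[
F(W)=\E_{\xi\sim\mathcal D}[f(W;\xi)],\qquad F_S(W)=\frac1N\sum_{i=1}^Nf(W;\xi_i).
\]
The sample space is standard Borel and all given maps are Borel. The suprema used below are then universally measurable, and we work with completed $\sigma$-fields.

\subsection{Definition of Generalization Error}
For an algorithm with output $W_T=W_T(S)$, the generalization error is
\[
\gen=\E\,[F(W_T)-F_S(W_T)],
\]
where the expectation is over $S$ and the randomness of the algorithm. This is the quantity studied in~\cite{huang}.

\subsection{Algorithmic Stability}
\begin{definition}[\textbf{Leave-$q$-Out Diameter}]
For $I\subseteq[N]$, let $\cS_I$ be the set of all datasets that agree with $S$ outside $I$. Running the algorithm on all of them with the same randomness, set
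\[
D_t(I)=\diam\{W_t(S'):S'\in\cS_I\},\qquad \phi_t(q)=\max_{|I|\le q}\E D_t(I)\quad(q=1,2,\dots).
\]
\end{definition}
We use a diameter because $D_t(I)$ does not depend on the examples indexed by $I$. Let $\tilde\xi_1,\dots,\tilde\xi_N$ be an independent copy of $S$, and let $S^J$ be $S$ with $\xi_j$ replaced by $\tilde\xi_j$ for $j\in J$. The following lemma is the standard replace-one argument~\cite{bousquet,shalev}.

\begin{lemma}\label{lem:gs}
If every $f(\cdot;\xi)$ is $G$-Lipschitz, then $|\gen|\le G\phi_T(1)$.
\end{lemma}
\begin{proof}
Exchanging $\xi_i$ and $\tilde\xi_i$ gives $\gen=\frac1N\sum_i\E[f(W_T(S^{\{i\}});\xi_i)-f(W_T(S);\xi_i)]$. Both $S$ and $S^{\{i\}}$ belong to $\cS_{\{i\}}$.
\end{proof}

\section{Muon-Type Optimizers}
Fix $W_0$, $\eta>0$, $\beta\in(0,1]$ and $\lambda\in[0,1/\eta]$, and set $M_0=0$. Draw $j_1,\dots,j_T$ uniformly from $[N]$ and draw copies $Z_1,\dots,Z_T$ of $Z$, independently of each other and of $S$. We consider
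\begin{equation}\label{eq:alg}
M_t=(1-\beta)M_{t-1}+\beta\nabla f(W_{t-1};\xi_{j_t}),\qquad
W_t=(1-\eta\lambda)W_{t-1}-\eta\,\cG(M_t,Z_t),
\end{equation}
with three choices of the direction $\cG$. The first two ignore $Z_t$.
\begin{itemize}
\item \textbf{Muon}~\cite{jordan} uses $\polar(M)$.
\item \textbf{MiMuon}~\cite{huang} uses $\polar(M)$ if a test statistic is at least a threshold $\tau>0$, and $M$ otherwise. The statistic is the smallest gap between nonzero singular values ($+\infty$ if there are fewer than two). In the practical version it is $\|M\|_\F$.
\item \textbf{Perturbed Muon} uses $\polar(M+\tau Z/\sqrt d)$ with $\tau>0$. Gaussian perturbation before orthogonalization appears in~\cite{jiang,chang}.
\end{itemize}
We set $R=\max(\sqrt r,\lambda\|W_0\|_\F)$ for Muon and perturbed Muon. For MiMuon we set $R=\max(\sqrt r,\lambda\|W_0\|_\F,G)$, with $G$ from Assumption~\ref{ass:g} below.

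Our spectral assumption concerns the momentum obtained by freezing the weights and reading $k$ fresh examples:
\begin{equation}\label{eq:fresh}
M^{[k]}(W,M)=(1-\beta)^kM+\beta\sum_{i=0}^{k-1}(1-\beta)^i\nabla f(W;\zeta_i),\qquad \zeta_0,\dots,\zeta_{k-1}\overset{\rm iid}{\sim}\mathcal D .
\end{equation}
This matrix is used only in the analysis. A \emph{state set} is any deterministic set $\cX$ of pairs $(W,M)$ that contains $(W_t,M_t)$ almost surely for $0\le t<T$.

\section{Generalization Analysis}
This section states the upper bounds. They are proved in Appendix~\ref{app:up}.

\begin{assumption}[\textbf{Smoothness}]\label{ass:s}
For all $\xi,W,W'$, we have $\|\nabla f(W;\xi)-\nabla f(W';\xi)\|_\F\le L\|W-W'\|_\F$.
\end{assumption}

\begin{assumption}[\textbf{Lipschitzness}]\label{ass:g}
Every $f(\cdot;\xi)$ is $G$-Lipschitz in the Frobenius norm, so that $\|\nabla f(W;\xi)\|_\F\le G$.
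\end{assumption}

\begin{definition}\label{def:nd}
A random matrix $X\in\R^{m\times n}$ is \emph{$\nu$-nondegenerate} if one of the following holds:
\begin{itemize}
\item[(i)] $\E[1/\sigma_r(X)]\le1/\nu$;
\item[(ii)] $m=n$, $\E[1/\sigma_{r-1}(X)]\le1/\nu$, and $\Pr(\sigma_r(X)\le s)\le s/\nu$ for all $s>0$.
\end{itemize}
\end{definition}

\begin{assumption}[\textbf{Nondegeneracy on Average}]\label{ass:n}
There are an integer $k\ge1$, a number $\nu>0$ and a state set $\cX$ such that $M^{[k]}(W,M)$ is $\nu$-nondegenerate for every $(W,M)\in\cX$.
\end{assumption}

Assumptions~\ref{ass:s} and~\ref{ass:g} are those of~\cite{hardt}. In \cite{huang} smoothness is stated for $F$, but the proofs apply it to the individual losses. Case (ii) of Definition~\ref{def:nd} is needed because $\E[1/\sigma_r]$ is infinite even for a square Gaussian matrix. A gap $\kappa$ implies $\sigma_{r-1}\ge\kappa$, so the first inequality in (ii) is a weak, averaged form of the gap condition of~\cite{huang}. The second inequality has no counterpart there, and Section~\ref{sec:low} shows that it cannot be omitted.

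All three upper bounds have the same form. For $\Lambda>0$ and $k\ge1$, define
\begin{gather}
\Gamma=\eta\sum_{t=0}^{T-1}\big(1+\eta(\Lambda L-\lambda)\big)^t,\qquad
A=(k+1)(kR+2\Lambda G)+2(k-1)\Lambda LR\,\eta T,\nonumber\\
\mathcal B(\Lambda,k)=GA\Gamma\big(1+(k+1)\Lambda L\Gamma\big).\label{eq:B}
\end{gather}
Summing the series gives $\Gamma\le(e^{\Lambda L\eta T}-1)/(\Lambda L)$. If $\lambda>\Lambda L$, then also $\Gamma\le1/(\lambda-\Lambda L)$.

\begin{theorem}\label{th:muon}
Under Assumptions~\ref{ass:s}, \ref{ass:g} and~\ref{ass:n}, Muon satisfies, for all $N$ and $T$,
\[
|\gen|\le\frac{\mathcal B(12/\nu,k)}{N}.
\]
In particular, with $G,L,R,\nu,k$ held fixed:
\begin{itemize}
\item[(a)] if $\eta T=O(1)$, then $|\gen|=O(1/N)$ uniformly in $T$;
\item[(b)] if $\eta T\le\frac{\alpha\nu}{24L}\log N$ with $\alpha\in(0,1)$, then $|\gen|=O(N^{\alpha-1}\log N)$;
\item[(c)] if $k=1$ and $\lambda>12L/\nu$ is fixed, then $|\gen|=O(1/N)$ uniformly in $T$ and $\eta\le1/\lambda$.
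\end{itemize}
\end{theorem}

\begin{remark}
Part (a) gives Muon the rate for which MiMuon was designed, at the same step size. The factor $\kappa^{-T}$ is gone, and the bound involves no minimum over the steps of a run. The dimension enters only through $G,L,R,\nu$ and $k$. The step size $\eta\asymp T^{-3/4}$ used for $O(T^{-1/4})$ convergence lies outside (a), just as it lies outside Theorem~2 of~\cite{huang}.
\end{remark}

The next proposition verifies Assumption~\ref{ass:n}. Let $c_{m,n}=(d-r+1)/(6\sqrt d)$.

\begin{proposition}\label{prop:ex}
Assumption~\ref{ass:n} holds in each of the following cases. In (b), (c) and (d), the constants $k$ and $\nu$ do not depend on $N$, $T$ or $\eta$.
\begin{itemize}
\item[(a)] Muon has $\sigma_r(M_t)\ge\nu$ for $1\le t\le T$ on every sequence of examples. Here $k=1$.
\item[(b)] For fixed $K,s>0$ and every $W$, the law of $\nabla f(W;\xi)$ is at most $K$ times the law of $Y_W+sZ$, for some $Y_W$ independent of $Z$. Here $k=1$ and $\nu=c_{m,n}\beta s/K$.
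\item[(c)] Assumption~\ref{ass:g} holds and $\nabla f(W;\xi)$ has a Lebesgue density bounded by $K$ for every $W$. Here $k=1$.
\item[(d)] $\beta<1$ and $f(W;(x,y))=\frac12\|\Phi(Wx)-y\|^2$, where $\Phi$ is $C^2$ and its Jacobian satisfies $\Phi'(z)^\top\Phi'(z)\succeq a^2I_m$ for some $a>0$ and all $z$. The label is $y=y^*(x)+e$ with $y^*$ bounded. The vectors $x\in\R^n$ and $e$ are independent, with bounded densities and bounded supports. Here $k=n+1$.
\end{itemize}
\end{proposition}

\begin{remark}
Case (a) is the kind of condition imposed on the exact polar factor in~\cite{chang}. In the other cases $\sigma_r(M_t)$ need not have any positive lower bound, and in (d) every sample gradient has rank at most one. Theorem~\ref{th:muon} uses Assumptions~\ref{ass:s} and~\ref{ass:g} only on the ball $\|W\|_\F\le\|W_0\|_\F+\eta T\sqrt r$, which contains all runs. Thus Theorem~\ref{th:muon}(a) applies to the model in (d).
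\end{remark}

\begin{theorem}\label{th:mimuon}
Suppose that Assumptions~\ref{ass:s} and~\ref{ass:g} hold and that $\nabla f(W;\xi)$ has a Lebesgue density bounded by $K$ for every $W$. For every $\tau>0$ and either test statistic, MiMuon satisfies $|\gen|\le\mathcal B(\Lambda,1)/N$, where $\Lambda$ depends only on $K,G,\beta,\tau,m,n$.
\end{theorem}

For perturbed Muon no nondegeneracy is needed, and smoothness can be weakened. In the next assumption, $\nabla f$ may be any fixed selection of generalized gradients of norm at most $G$.

\begin{assumption}[\textbf{Mean Smoothness}]\label{ass:m}
For all $W$ and $\rho\ge0$,
\[
\E_\xi\diam\{\nabla f(W';\xi):\|W'-W\|_\F\le\rho\}\le L\rho .
\]
\end{assumption}

\begin{theorem}\label{th:pert}
Under Assumptions~\ref{ass:g} and~\ref{ass:m}, perturbed Muon satisfies, for all $N$ and $T$,
\[
|\gen|\le\frac{\mathcal B(\Lambda,1)}{N},\qquad \Lambda=\frac{72\,d}{\tau(d-r+1)} .
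\]
\end{theorem}

\begin{remark}
Here $\Lambda$ does not depend on $T$, and $\Lambda\le144/\tau$ when $d\ge2r$. Assumption~\ref{ass:s} implies Assumption~\ref{ass:m} with constant $2L$. The latter also holds for the hinge loss $\max(0,1-\langle W,X\rangle)$ if $X$ has a bounded density and $\|X\|_\F\le G$. Indeed, the gradient is constant on the ball unless $|1-\langle W,X\rangle|\le G\rho$. For $\rho\le1/(2G)$, this forces $\|W\|_\F\ge1/(2G)$ and confines $X$ to a slab of width at most $4G^2\rho$.
\end{remark}

\section{Lower Bound Analysis}\label{sec:low}
We now replace the linear small-ball bound in Definition~\ref{def:nd}(ii) by a general concave one. The proofs are in Appendix~\ref{app:low}.

\begin{theorem}\label{th:low}
There are absolute constants $c,C,N_0>0$ with the following property. Let $\ell,\tau\ge1$, and let $p:[0,\infty)\to[0,1]$ be continuous and concave, with $p(0)=0$ and $p(s)=1$ for $s\ge1$. There is a problem on $\R^{2\times2}$ with nonnegative $C^\infty$ losses, satisfying Assumptions~\ref{ass:s} and~\ref{ass:g} with $L,G\le C(\ell+\tau)$, such that the following hold for $W_0=0$, $\beta=1$, $\lambda=0$, $\eta=1/T$ and all $T\ge N\ge N_0$.
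\begin{itemize}
\item[(i)] All iterates of Muon satisfy $|W_{11}|,|W_{22}|\le1$. At every such $W$, the matrix $X=\nabla f(W;\xi)$ satisfies $\sigma_1(X)-\sigma_2(X)\ge\tau$ and $\Pr(\sigma_2(X)\le s)\le p(s)$. Hence MiMuon with threshold $\tau$ coincides with Muon, for either test statistic.
\item[(ii)] Let $y_i=2^i/\sqrt N$ and $\mu=\int_0^1(1-p(s))\,ds>0$. If an integer $Q\ge0$ satisfies
\begin{equation}\label{eq:adm}
y_Q\le1\qquad\text{and}\qquad\sum_{i=0}^{Q-1}\frac{y_i}{p(\ell y_i)}\le\frac18,
\end{equation}
then $\gen\ge c\mu2^Q/N$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:low}
On this problem, Muon and MiMuon satisfy the following as $N\to\infty$, uniformly in $T\ge N$.
\begin{itemize}
\item[(a)] If $p(s)=\min(s,1)$, then Assumption~\ref{ass:n} holds with $k=\nu=1$, and $\gen\ge c'\min(2^{\ell/16}/N,\,1/\sqrt N)$ for an absolute constant $c'>0$.
\item[(b)] If $p(s)/s\to\infty$ as $s\to0$, then $N\gen\to\infty$.
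\item[(c)] If $p(s)=\min(s,1)^\alpha$ with $0<\alpha<1$, then $\gen=\Omega(1/\sqrt N)$.
\end{itemize}
\end{corollary}

\begin{remark}
By (a), the rate $1/N$ in Theorem~\ref{th:muon} is optimal, and at $\nu=\eta T=1$ its constant must be exponential in $L$. A concave $p$ either is $O(s)$ or falls under (b). Thus, for square matrices with $\E[1/\sigma_{r-1}]$ bounded, a concave small-ball bound $p$ guarantees the rate $O(1/N)$ \emph{if and only if} $p(s)=O(s)$.
\end{remark}

\begin{remark}
The problem in (c) satisfies all assumptions of Theorem~2 of~\cite{huang}, since bounded gradients have bounded variance. That theorem is therefore false as stated. The same is true of Theorem~1 of~\cite{huang} in the range $\kappa\ge1$, if its constant is read as independent of $T$. Both proofs use the gap to bound the change in the polar factor. However, for small $\varepsilon>0$ the matrices $\diag(2,\varepsilon)$ and $\diag(2,-\varepsilon)$ are close and have a large gap, while their polar factors are at distance $2$.
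\end{remark}

\section{Conclusion}
We showed that the discontinuity of the polar factor does not prevent Muon from generalizing at rate $O(1/N)$ over arbitrarily many epochs. A gap between singular values is neither needed nor sufficient. It is enough that momentum built from fresh data is nondegenerate on average, and the linear small-ball bound in this condition is sharp. Our bounds hold in expectation and, without sufficient weight decay, grow exponentially in $L\eta T/\nu$. By Corollary~\ref{cor:low}(a), avoiding this growth requires further assumptions on the loss.

\appendix

\section{Generalization Analysis}\label{app:up}
We first prove a stability bound for a general direction $\cG$, and then verify its hypothesis for the three optimizers. Define
\[
\osc_\cG(M,Z,\rho)=\diam\{\cG(M',Z):\|M'-M\|_\F\le\rho\}.
\]
We omit $Z$ when $\cG$ does not depend on it.

\begin{lemma}[\textbf{Leave-$q$-Out Hierarchy}]\label{lem:h}
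Consider \eqref{eq:alg} under Assumption~\ref{ass:g}. Suppose that $\lambda\|W_0\|_\F\le R$, that $\|\cG(M,Z)\|_\F\le R$ whenever $\|M\|_\F\le G$, and that one of the following holds.
\begin{itemize}
\item[(H1)] Assumption~\ref{ass:s} holds, and $\E\osc_\cG(M^{[k]}(W,M),Z,\rho)\le\Lambda\rho$ for all $\rho\ge0$ and all $(W,M)$ in a state set $\cX$. Here $Z$ is independent of the fresh examples.
\item[(H2)] Assumption~\ref{ass:m} holds, $k=1$, and $\E_Z\osc_\cG(M,Z,\rho)\le\Lambda\rho$ for all $\rho\ge0$ and all $M$.
\end{itemize}
Then $|\gen|\le\mathcal B(\Lambda,k)/N$.
\end{lemma}

\begin{proof}
On every dataset, induction on $t$ gives $\|M_t\|_\F\le G$ and $\lambda\|W_t\|_\F\le R$. Therefore
\begin{equation}\label{eq:step}
\|W_t-W_{t-1}\|_\F\le2\eta R .
\end{equation}
Let $H_t(I)=\diam\{M_t(S'):S'\in\cS_I\}$ and $\psi_t(q)=\max_{|I|\le q}\E H_t(I)$. Set $\phi_t=\psi_t=0$ for $t\le0$. Both $D_t(I)$ and $H_t(I)$ increase with $I$. They are functions only of $(\xi_j)_{j\notin I}$, $j_1,\dots,j_t$ and $Z_1,\dots,Z_t$. Fix $q\ge1$ and a deterministic $I$ with $|I|\le q$.

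\medskip\noindent\textbf{Step 1: decoupling.}
Let $0\le s<t\le T$ and $J=\{j_{s+1},\dots,j_t\}$. The set $J$ is independent of the data and of the randomness used up to time $s$, so
\begin{equation}\label{eq:union}
\E D_s(I\cup J)\le\phi_s(q+t-s),\qquad \E H_s(I\cup J)\le\psi_s(q+t-s).
\end{equation}
Let $(\tilde W,\tilde M)=(W_s(S^J),M_s(S^J))$, and let $\cF$ be generated by $j_1,\dots,j_T$, $S^J$ and $Z_1,\dots,Z_s$. We record three facts.
\begin{itemize}
\item $\tilde W$, $\tilde M$, $D_s(I\cup J)$ and $H_s(I\cup J)$ are $\cF$-measurable. Given $\cF$, the examples $(\xi_j)_{j\in J}$ and the matrix $Z_t$ are independent and have their original laws.
\item Given the indices, $S^J$ has the law of $S$. Hence $(\tilde W,\tilde M)$ lies in any given state set almost surely.
\item $S^J$ and every $S'\in\cS_I$ belong to $\cS_{I\cup J}$. Hence, for all $S'\in\cS_I$,
\begin{equation}\label{eq:near}
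\|W_s(S')-\tilde W\|_\F\le D_s(I\cup J),\qquad\|M_s(S')-\tilde M\|_\F\le H_s(I\cup J).
\end{equation}
\end{itemize}
These facts hold however often the examples in $J$ were used before time $s$.

\medskip\noindent\textbf{Step 2: the momentum.}
Take $s=t-1$, so that $J=\{j_t\}$. The event $j_t\in I$ has probability at most $q/N$, and on it the gradients used at step $t$ on $\cS_I$ have diameter at most $2G$.

If $j_t\notin I$, all these gradients use the same example $\xi_{j_t}$. Under (H1) their diameter is at most $LD_{t-1}(I\cup J)$. Under (H2), by \eqref{eq:near}, it is at most
\[
\delta=\diam\{\nabla f(W;\xi_{j_t}):\|W-\tilde W\|_\F\le D_{t-1}(I\cup J)\},
\]
and Assumption~\ref{ass:m} gives $\E[\delta\mid\cF]\le LD_{t-1}(I\cup J)$. In both cases \eqref{eq:union} yields
\begin{equation}\label{eq:psi}
\psi_t(q)\le(1-\beta)\psi_{t-1}(q)+\beta L\phi_{t-1}(q+1)+\frac{2\beta Gq}{N}.
\end{equation}

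\medskip\noindent\textbf{Step 3: the direction.}
Let $\Delta_t=\diam\{\cG(M_t(S'),Z_t):S'\in\cS_I\}\le2R$. Then
\[
D_t(I)\le(1-\eta\lambda)D_{t-1}(I)+\eta\Delta_t .
\]
Let $\mathcal V$ be the event that one of $j_1,\dots,j_t$ lies in $I$. We have $\Pr(\mathcal V)\le qt/N$, and $\Delta_t=0$ outside $\mathcal V$. For $t<k$ this gives $\E\Delta_t\le k(k+1)Rq/N$.

For $t\ge k$, take $s=t-k$. Call the window $j_{s+1},\dots,j_t$ \emph{good} if its indices are distinct and lie outside $I$. This fails with probability at most
\[
\frac{qk}{N}+\frac{k(k-1)}{2N}\le\frac{k(k+1)q}{2N}.
\]
Windows that are not good thus contribute at most $k(k+1)Rq/N$ to $\E\Delta_t$.

For a good window, put $\theta=(1-\beta)^k$ and
\[
M^+=\theta\tilde M+\beta\sum_{i=0}^{k-1}(1-\beta)^i\nabla f(\tilde W;\xi_{j_{t-i}}).
\]
Given $\cF$, this matrix has the law of $M^{[k]}(\tilde W,\tilde M)$. For every $S'\in\cS_I$ we have
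\[
M_t(S')=\theta M_s(S')+\beta\sum_{i=0}^{k-1}(1-\beta)^i\nabla f(W_{t-1-i}(S');\xi_{j_{t-i}}).
\]
Under (H1), inequalities \eqref{eq:step} and \eqref{eq:near} give
\[
\|M_t(S')-M^+\|_\F\le\rho:=\theta H_s(I\cup J)+(1-\theta)LD_s(I\cup J)+2(k-1)\eta LR .
\]
Thus $\Delta_t\le\mathbf 1_{\mathcal V}\osc_\cG(M^+,Z_t,\rho)$. The radius $\rho$, the event $\mathcal V$ and the goodness of the window are $\cF$-measurable. Hence $\E[\Delta_t\mid\cF]\le\mathbf 1_{\mathcal V}\Lambda\rho$ for a good window.

Under (H2) we may instead take $\rho=(1-\beta)H_{t-1}(I\cup J)+\beta\delta$. The pair $(M^+,\rho)$ is independent of $Z_t$ given $\cF$. Integrating first over $Z_t$ and then over $\xi_{j_t}$ gives the same conditional bound as under (H1) with $k=1$.

Now take expectations. Use \eqref{eq:union} for the first two terms of the radius and $\Pr(\mathcal V)\le qT/N$ for the third. With $B=k(k+1)R+2(k-1)\Lambda LR\eta T$, we obtain for all $1\le t\le T$
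\begin{equation}\label{eq:phi}
\phi_t(q)\le(1-\eta\lambda)\phi_{t-1}(q)+\eta\Lambda\big[\theta\psi_{t-k}(q+k)+(1-\theta)L\phi_{t-k}(q+k)\big]+\frac{\eta Bq}{N}.
\end{equation}

\medskip\noindent\textbf{Step 4: solving the hierarchy.}
Let $\Gamma_t=0$ for $t\le0$, and $\Gamma_t=(1+\eta(\Lambda L-\lambda))\Gamma_{t-1}+\eta$ for $t\ge1$. This is a partial sum of a nonnegative series, so it is nondecreasing, and $\Gamma_T=\Gamma$. Note that $A=B+2(k+1)\Lambda G$, and put $\gamma=(k+1)\Lambda L\Gamma$. We claim that, for all $t\le T$ and all $q\ge1$,
\begin{equation}\label{eq:claim}
N\phi_t(q)\le A(q+\gamma)\Gamma_t,\qquad N\psi_t(q)\le LA(q+1+\gamma)\Gamma_t+2Gq .
\end{equation}
This is trivial for $t\le0$. Suppose that it holds for all earlier times and all $q$. By \eqref{eq:psi},
\[
N\psi_t(q)\le LA(q+1+\gamma)\Gamma_{t-1}+2Gq,
\]
which gives the second inequality. By \eqref{eq:phi} and $q+k\le(k+1)q$,
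\begin{align*}
N\phi_t(q)&\le(1-\eta\lambda)A(q+\gamma)\Gamma_{t-1}+\eta\Lambda\big[LA(q+k+1+\gamma)\Gamma_{t-1}+2G(q+k)\big]+\eta Bq\\
&\le\big(1+\eta(\Lambda L-\lambda)\big)A(q+\gamma)\Gamma_{t-1}+\eta\big[(k+1)\Lambda LA\Gamma+\big(2(k+1)\Lambda G+B\big)q\big]\\
&=A(q+\gamma)\Gamma_t .
\end{align*}
This proves \eqref{eq:claim}. Lemma~\ref{lem:gs} now gives $|\gen|\le GA(1+\gamma)\Gamma/N=\mathcal B(\Lambda,k)/N$.
\end{proof}

The next lemma is a variant of classical perturbation bounds for the polar factor~\cite{li,mathias}. We include a proof because we need it for perturbations of every size, including those that cross the singular matrices.

\begin{lemma}\label{lem:polar}
Let $M$ have rank $r$, let $\|M'-M\|_\F\le\rho$, and put $x=\|\polar(M')-\polar(M)\|_\F$. Then $x\le2\rho/\sigma_r(M)$. If $m=n$, then also
\[
x\le\frac{4\rho}{\sigma_{r-1}(M)}+2\cdot\mathbf 1\{\sigma_r(M)\le\rho\}.
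\]
Consequently, every $\nu$-nondegenerate $X$ satisfies $\E\osc_{\polar}(X,\rho)\le12\rho/\nu$ for all $\rho\ge0$.
\end{lemma}

\begin{proof}
After transposing and changing orthonormal bases, we may assume $M=[\Sigma\ \,0]$ with $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$. Then $O=\polar(M)=[I_r\ \,0]$. Let $O'=\polar(M')$ and $a_i=1-O'_{ii}\in[0,2]$. Since $\langle M',O\rangle\le\|M'\|_*=\langle M',O'\rangle$,
\begin{equation}\label{eq:mono}
\sum_{i=1}^r\sigma_ia_i=\langle M,O-O'\rangle\le\langle M-M',O-O'\rangle\le\rho x .
\end{equation}
The rows of $O'$ have norm at most one, so row $i$ of $O-O'$ has squared norm at most $2a_i$. Thus $x^2\le2\sum_ia_i\le2\rho x/\sigma_r$, which is the first bound.

Let $m=n$ and $a=\sum_{i<r}a_i$. By \eqref{eq:mono}, $a\le\rho x/\sigma_{r-1}$. Column $i$ of $O-O'$ also has squared norm at most $2a_i$. The first $r-1$ rows and columns cover all entries except the last diagonal one. Hence $x^2\le4a+4\le4\rho x/\sigma_{r-1}+4$, which implies $x\le4\rho/\sigma_{r-1}+2$.

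Suppose in addition that $\rho<\sigma_r$. The segment from $M$ to $M'$ is then nonsingular, so $O'$ is orthogonal with determinant one. The matrix $I_r-\frac12(O'+O'^\top)$ is positive semidefinite, and by the normal form of a rotation its nonzero eigenvalues come in equal pairs. Its diagonal entry $a_r$ is at most its largest eigenvalue, and hence at most half of its trace $a+a_r$. So $a_r\le a$ and $x^2\le2(a+a_r)\le4a$. This gives $x\le4\rho/\sigma_{r-1}$.

Finally, a nondegenerate $X$ has full rank almost surely, and the oscillation is at most twice the supremum of $x$. Taking expectations gives $4\rho/\nu$ in case (i) of Definition~\ref{def:nd} and $12\rho/\nu$ in case (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:muon}}]
By Assumption~\ref{ass:n} and Lemma~\ref{lem:polar}, condition (H1) holds with $\Lambda=12/\nu$. Lemma~\ref{lem:h} gives the bound. In (a), both $A$ and $\Gamma$ are bounded. In (b), $A=O(\log N)$ and $\Gamma=O(N^{\alpha/2})$. In (c), $A=2R+4\Lambda G$ and $\Gamma\le1/(\lambda-\Lambda L)$.
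\end{proof}

The remaining results need a Gaussian estimate. Estimates of this type are known~\cite{sst,burg,hmt}, and we follow the method of~\cite{sst} to obtain the form we use.

\begin{lemma}\label{lem:gauss}
For every fixed $Y\in\R^{m\times n}$ and $s>0$, the matrix $X=Y+sZ$ satisfies Definition~\ref{def:nd} with $\nu=c_{m,n}s$. Case (i) holds if $m\ne n$, and case (ii) holds if $m=n$.
\end{lemma}

\begin{proof}
We may assume $s=1$ and $m=r\le n$. First let $b=n-r\ge1$, and let $\mu_b$ be the $b$-th absolute moment of a standard Gaussian.

Fix a unit vector $u\in\R^r$. After a rotation taking $u$ to the first basis vector, $(u^\top(XX^\top)^{-1}u)^{-1/2}$ is the distance from the first row of $X$ to the span of the other rows. Given those rows, it has the law of $\|v+g\|$ with $v$ fixed and $g\sim N(0,I_{b+1})$. A noncentral chi variable stochastically dominates the central one, and the formula for chi moments gives $\E\|g\|^{-b}=1/\mu_b$. Hence
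\[
\E\,(u^\top(XX^\top)^{-1}u)^{b/2}\le1/\mu_b .
\]
Let $h\sim N(0,I_r)$ be independent of $X$, and let $u_r$ be a left singular vector for $\sigma_r$. Since $h^\top(XX^\top)^{-1}h\ge\langle h,u_r\rangle^2/\sigma_r^2$, we get $\mu_b\,\E\sigma_r^{-b}\le\E\|h\|^b/\mu_b$.

For even $b$ we have $\E\|h\|^b=r(r+2)\cdots(r+b-2)\le n^{b/2}$. For odd $b$ the same bound follows from the moment of order $b+1$ and Jensen's inequality. Also $\mu_b\ge(b/e)^{b/2}$. This is immediate for $b=1,2$, and it propagates because $\mu_{b+2}=(b+1)\mu_b$ and $\log(b+1)\ge\frac12\int_b^{b+2}\log z\,dz$. Therefore
\[
\E[1/\sigma_r]\le(\E\sigma_r^{-b})^{1/b}\le\frac{e\sqrt n}{b}\le\frac{6\sqrt n}{b+1}=\frac1{c_{m,n}} .
\]

Now let $m=n$. If $r\ge2$, deleting a row does not increase $\sigma_{r-1}$, so the case $b=1$ gives $\E[1/\sigma_{r-1}]\le e\sqrt n$. For $r=1$ this is trivial. Theorem~3.3 of~\cite{sst} states that $\Pr(\|(Y+Z)^{-1}\|_2\ge z)\le2.35\sqrt n/z$ for every square $Y$ and every $z>0$. This is the required small-ball bound.
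\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:ex}}]
(a) Let $\cX$ consist of the states reachable in fewer than $T$ steps on some sequence of examples. Then $\sigma_r(M^{[1]}(W,M))\ge\nu$ on $\cX$.

(b) Each inequality in Definition~\ref{def:nd} bounds the expectation of a nonnegative function. It is therefore preserved under mixtures, and it loses a factor $K$ when the law is bounded by $K$ times another law. Apply Lemma~\ref{lem:gauss} to $(1-\beta)M+\beta Y_W+\beta sZ$, conditionally on $Y_W$.

(c) A density bounded by $K$ and supported in the ball of radius $G$ is at most $K(2\pi)^{mn/2}e^{G^2/2}$ times the density of $Z$. Apply (b).

(d) Let $X\in\R^{n\times(n+1)}$ have the fresh inputs $x_0,\dots,x_n$ as columns. Its law is bounded by a multiple of a Gaussian law, so $\E[1/\sigma_n(X)]<\infty$ by Lemma~\ref{lem:gauss}. Likewise, the density of $e$ is at most $K_e$ times the standard Gaussian density for some $K_e$. At the cost of a factor $K_e^{n+1}$, we may take the label noises $e_0,\dots,e_n$ to be standard Gaussian.

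The gradient is $\Phi'(Wx)^\top(\Phi(Wx)-y^*(x)-e)x^\top$. So, given $X$, the matrix $M^{[n+1]}(W,M)$ is Gaussian, and its inner product with any $V\in\R^{m\times n}$ has variance
\[
\sum_{i=0}^n\beta^2(1-\beta)^{2i}\|\Phi'(Wx_i)Vx_i\|^2\ge s_X^2\|V\|_\F^2,\qquad s_X=a\beta(1-\beta)^n\sigma_n(X).
\]
It therefore has the conditional law of $Y+s_XZ$ with $Y$ independent of $Z$. Lemma~\ref{lem:gauss} gives the claim with $1/\nu=K_e^{n+1}\E[1/s_X]/c_{m,n}$, for all $W$ and $M$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:mimuon}}]
We verify (H1) with $k=1$ and $\cX=\{(W,M):\|M\|_\F\le G\}$. For $(W,M)\in\cX$, the matrix $X=M^{[1]}(W,M)$ satisfies $\|X\|_\F\le G$ and has density at most $K\beta^{-mn}$. By the proof of Proposition~\ref{prop:ex}(c), it is $\nu$-nondegenerate with $\nu$ depending only on $K,G,\beta,m,n$.

If $r=1$, the gap test always passes and MiMuon is Muon. In the other cases, let $\vartheta(M)$ be $\min_{i<r}(\sigma_i(M)-\sigma_{i+1}(M))$ or $\|M\|_\F$, according to the test used. This function is $2$-Lipschitz and positively homogeneous, and it equals the test statistic at full-rank matrices.

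If $\sigma_r(X)>\rho$ and $|\vartheta(X)-\tau|>2\rho$, all matrices within distance $\rho$ of $X$ take the same branch. In any case, two such matrices that take different branches have directions at distance at most $\sqrt r+G+\rho$. Thus
\[
\osc_\cG(X,\rho)\le\osc_{\polar}(X,\rho)+2\rho+(\sqrt r+G)\big(\mathbf 1\{\sigma_r(X)\le\rho\}+\mathbf 1\{|\vartheta(X)-\tau|\le2\rho\}\big).
\]
The first term has mean at most $12\rho/\nu$ by Lemma~\ref{lem:polar}. The first indicator has mean at most $\rho/\nu$, by Markov's inequality in case (i) and by definition in case (ii).

For $\rho>\tau/4$, the second indicator is at most $4\rho/\tau$. For $\rho\le\tau/4$, fix $U$ with $\|U\|_\F=1$. The set $\{z\in[0,G]:|z\vartheta(U)-\tau|\le2\rho\}$ is empty unless $\vartheta(U)\ge\tau/(2G)$, and then it has length at most $8G\rho/\tau$. Integration in polar coordinates gives
\[
\Pr(|\vartheta(X)-\tau|\le2\rho)\le K\beta^{-mn}\,|\mathbb S^{mn-1}|\,G^{mn-1}\cdot\frac{8G\rho}{\tau},
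\]
where $|\mathbb S^{mn-1}|$ is the area of the unit sphere. All terms are linear in $\rho$, so Lemma~\ref{lem:h} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:pert}}]
We have $\osc_\cG(M,Z,\rho)=\osc_{\polar}(M+\tau Z/\sqrt d,\rho)$. By Lemmas~\ref{lem:polar} and~\ref{lem:gauss}, condition (H2) holds with $\Lambda=12\sqrt d/(c_{m,n}\tau)$, which is the stated value. Apply Lemma~\ref{lem:h}.
\end{proof}

\section{Lower Bound Analysis}\label{app:low}
In the construction below, one diagonal entry of $W$ acts as a clock. The other first records the imbalance of signs in the dataset, which has order $N^{-1/2}$, and then amplifies it.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:low}}]
\textbf{Step 1: the problem.}
Let $\xi$ be symmetric on $[-1,1]$ with $\Pr(|\xi|\le s)=p(s)$, so that $\E|\xi|=\mu$. Its density $p'(|z|)/2$ is nonincreasing in $|z|$. Hence $\Pr(|\xi+v|\le s)\le p(s)$ for every $v\in\R$.

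Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$. Fix also a smooth compactly supported $\varphi$ on $\R^2$ with $\varphi=1$ on $[-2,2]^2$. Writing $w=W_{11}$ and $u=W_{22}$, set
\[
f(W;\xi)=C_0-\varphi(w,u)\Big[\xi w+\frac\ell2\chi(u)w^2+(\tau+\ell+1)u\Big],
\]
where $C_0$ is large enough that $f\ge0$. The first and second derivatives in $W$ are bounded by $C(\ell+\tau)$. For $|w|,|u|\le1$,
\[
-\nabla f(W;\xi)=\diag\Big(\xi+\ell\chi(u)w,\ \ \tau+\ell+1+\frac\ell2\chi'(u)w^2\Big).
\]
The first entry has absolute value at most $\ell+1$, and the second is at least $\tau+\ell+1$. Muon therefore produces $W_t=\diag(w_t,t/T)$, where $w_0=0$ and
\begin{equation}\label{eq:w}
w_t=w_{t-1}+\eta\sign\Big(\xi_{j_t}+\ell\chi\big(\tfrac{t-1}{T}\big)w_{t-1}\Big),\qquad\sign(0)=0 .
\end{equation}
In particular $|w_t|\le1$, and (i) follows. Since $\E\xi=0$, we also have $\gen=\frac1N\sum_j\E[\xi_jw_T]$.

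\medskip\noindent\textbf{Step 2: reduction by monotonicity.}
For fixed indices, \eqref{eq:w} shows that $w_T$ is an odd function of $(\xi_1,\dots,\xi_N)$ and is nondecreasing in each coordinate. We use Harris' inequality~\cite{harris}: bounded, coordinatewise nondecreasing functions of independent real variables have nonnegative covariance.

Let $\varepsilon_j=\sign(\xi_j)$ and $\bar\varepsilon=\frac1N\sum_j\varepsilon_j$. Fix everything except $\xi_j$ and write $w_T=g(\xi_j)$. The function $z\mapsto g(z)-g(-z)$ is nondecreasing, so
\[
\E[\xi_jg(\xi_j)]=\tfrac12\E\big[|\xi_j|\big(g(|\xi_j|)-g(-|\xi_j|)\big)\big]\ge\tfrac\mu2\,\E\big[g(|\xi_j|)-g(-|\xi_j|)\big]=\mu\,\E[\varepsilon_jg(\xi_j)].
\]
Thus $\gen\ge\mu\,\E[\bar\varepsilon w_T]$.

Let $\clip_v$ denote projection onto $[-v,v]$, and put $a=16/\sqrt N$ and $y=y_Q$. Both $\clip_v(z)$ and $z-\clip_v(z)$ are odd and nondecreasing. Split $\bar\varepsilon$ in this way at level $a$, and $w_T$ at level $y$. Given the indices, all four pieces have mean zero, so each of the four products has nonnegative mean by Harris' inequality. Keeping one product and using symmetry,
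\begin{equation}\label{eq:red}
\gen\ge\mu\,\E\big[(\bar\varepsilon-\clip_a\bar\varepsilon)\clip_y(w_T)\big]=2\mu\,\E\big[(\bar\varepsilon-a)_+\clip_y(w_T)\big].
\end{equation}

\medskip\noindent\textbf{Step 3: two likely events.}
Let $b_t=\eta\sum_{s\le t}\varepsilon_{j_s}$, and let $\mathcal E_1$ be the event $\max_{t\le T}|b_t-\bar\varepsilon t/T|\le3/\sqrt N$. Given $S$, the increments of $b_t$ are independent, with mean $\bar\varepsilon/T$ and total variance at most $1/T\le1/N$. Kolmogorov's inequality gives $\Pr(\mathcal E_1^c\mid S)\le1/9$.

Put $\pi_i=\Pr(-\ell y_i<\xi<0)=p(\ell y_i)/2$ and $h_i=\lceil Ty_i/\pi_i\rceil$ for $0\le i<Q$. Concavity gives $\pi_i\ge y_i/2$. By \eqref{eq:adm},
\[
\sum_{i<Q}h_i\le\frac T4+Q\le\frac T4+\frac12\log_2N\le\Big\lfloor\frac T2\Big\rfloor
\]
for $T\ge N\ge N_0$. We can therefore choose consecutive blocks of lengths $h_0,\dots,h_{Q-1}$ among the steps $t$ with $t-1\ge T/2$.

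Let $Y_i$ count the steps of block $i$ with $-\ell y_i<\xi_{j_t}<0$. Then $\E Y_i=h_i\pi_i$. The indicators of two different steps have covariance $\pi_i(1-\pi_i)/N$, so $\mathrm{Var}(Y_i)\le h_i\pi_i+h_i^2\pi_i/N$. By Chebyshev's inequality,
\[
\Pr\Big(Y_i<\frac{h_i\pi_i}2\Big)\le\frac4{h_i\pi_i}+\frac4{N\pi_i}\le\frac{12}{Ny_i}=\frac{12\cdot2^{-i}}{\sqrt N}.
\]
Hence the event $\mathcal E_2=\{2\eta Y_i\ge y_i\text{ for all }i<Q\}$ satisfies $\Pr(\mathcal E_2^c)\le24/\sqrt N$.

\medskip\noindent\textbf{Step 4: amplification.}
We claim that $w_T\ge y$ on $\{\bar\varepsilon\ge a\}\cap\mathcal E_1\cap\mathcal E_2$. On this event, $b_t\ge(4-3)/\sqrt N=y_0$ for all $t\ge T/4$.

Let $v_t=w_t-b_t$. While $t-1\le T/4$, the term containing $\chi$ in \eqref{eq:w} vanishes, so $v_t=0$. Afterwards, $v_{t-1}\ge0$ implies $w_{t-1}\ge y_0+v_{t-1}>0$. The sign in \eqref{eq:w} is then at least $\varepsilon_{j_t}$, so $v_t\ge v_{t-1}$. By induction, $v_t$ is nonnegative and nondecreasing.

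Suppose that $y_0+v_t\ge y_i$ just before block $i$, which is true for $i=0$. Then $w_{t-1}\ge y_i$ at every step of the block. At each step counted by $Y_i$, the sign in \eqref{eq:w} is $+1$ while $\varepsilon_{j_t}=-1$. So $v_t$ gains at least $2\eta Y_i\ge y_i$ during the block, and $y_0+v_t\ge y_{i+1}$ at its end. Thus $w_T\ge y_0+v_T\ge y_Q$, as claimed.

It follows that $\clip_y(w_T)\ge y(1-2\cdot\mathbf 1_{\mathcal E_1^c}-2\cdot\mathbf 1_{\mathcal E_2^c})$ whenever $\bar\varepsilon\ge a$. We insert this in \eqref{eq:red}. Using $\Pr(\mathcal E_1^c\mid S)\le1/9$, and the Cauchy--Schwarz inequality with $\E\bar\varepsilon^2=1/N$ for the last term, we get
\[
\gen\ge\frac{2\mu y}{\sqrt N}\Big[\frac79\,\E(\sqrt N\bar\varepsilon-16)_+-2\Big(\frac{24}{\sqrt N}\Big)^{1/2}\Big].
\]
The bracket depends only on $N$. By the central limit theorem and uniform integrability, it converges to $\frac79\E(g_0-16)_+>0$, where $g_0$ is a standard Gaussian. Since $y/\sqrt N=2^Q/N$, part (ii) follows.
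\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:low}}]
(a) Since $\beta=1$, we have $M^{[1]}(W,M)=\nabla f(W;\zeta_0)$. Theorem~\ref{th:low}(i) gives $\sigma_1\ge1$ and $\Pr(\sigma_2\le s)\le s$, so Assumption~\ref{ass:n} holds with $k=\nu=1$. Here $\mu=\frac12$ and $y_i/p(\ell y_i)\le1/\ell+y_i$, so the sum in \eqref{eq:adm} is at most $Q/\ell+y_Q$. For $N\ge256$, take the largest $Q$ with $Q\le\ell/16$ and $y_Q\le1/16$. Then $2^Q\ge\frac12\min(2^{\ell/16},\sqrt N/16)$.

(b) For fixed $Q$, each term of the sum in \eqref{eq:adm} tends to zero as $N\to\infty$. Hence $\liminf_N\inf_{T\ge N}N\gen\ge c\mu2^Q$ for every $Q$.

(c) If $y_Q\le1$, the sum in \eqref{eq:adm} is at most $\sum_{i<Q}y_i^{1-\alpha}\le y_Q^{1-\alpha}/(2^{1-\alpha}-1)$. So \eqref{eq:adm} holds whenever $y_Q\le c_\alpha:=((2^{1-\alpha}-1)/8)^{1/(1-\alpha)}$. For large $N$ we can choose $Q$ with $c_\alpha/2<y_Q\le c_\alpha$, which gives $\gen\ge c\mu c_\alpha/(2\sqrt N)$.
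\end{proof}

\end{document}
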